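# How Wide Must the Last Layer Be for Uncertainty Quantification?

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep neural network (DNN) becomes a Bayesian linear model once it is linearized, either in all of its parameters or in its last layer alone. The two choices perform similarly in experiments once each is given its own prior scale. We determine when they give the same uncertainty, for randomly initialized networks whose widths grow proportionally to the sample size $n$. There is a sharp transition. On one side, a retuned last layer reproduces the predictive variance of the full linearization point by point, including under covariate shift. On the other, there is a shift that the full linearization detects with AUROC tending to one, while every last-layer model has AUROC tending to zero. For one hidden layer, the critical width is an effective dimension evaluated at an explicit ridge divided by the golden ratio. For deeper networks we give an exact criterion, and show that the critical width decays exponentially with depth. The Bayes free energy strictly prefers the full linearization even when the two predictive variances agree.

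## 1 Introduction

Linearization is a standard route to uncertainty quantification (UQ) for DNNs (Immer et al., 2021; Daxberger et al., 2021). Linearizing in every parameter gives a generalized linear model, the DNN-GLM, whose kernel is the Neural Tangent Kernel (NTK). Linearizing in the output weights gives the much cheaper LL-GLM, whose kernel is the Conjugate Kernel (CK).

Wilson et al. (2026) asked whether the cheaper model is sufficient. They computed the limiting Bayes Free Energy (BFE) of both kernels, and found in extensive experiments that the models perform alike. The BFE, however, involves no test point. Their experiments instead rank test points by variance, or rescale the variance on held-out data, with a separate prior scale for each model. This suggests a sharper question: *can the LL-GLM be tuned so that its variance, after a monotone recalibration, is that of the DNN-GLM?*

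We answer this in their asymptotic regime. Each predictive variance turns out to be an affine function of a ridge leverage score of the test input, so each model orders test points according to one number, its effective ridge. Finite width places a floor under the effective ridge of the LL-GLM.

> **The last layer is sufficient exactly when the effective ridge of the full network lies above this floor.**

**Contributions**

1. We derive the pointwise predictive variance of both GLMs, at any depth and under covariate shift (Theorem 1).
2. We characterize sufficiency. When it holds we give the matching hyperparameters, and when it fails we construct shifts that the two models rank in opposite orders (Theorem 2).
3. We find the critical width in closed form for one hidden layer (Theorem 3), and its sharp asymptotics in depth (Theorem 4).
4. We show that models with matching variances have a strictly positive BFE gap, independent of the labels (Theorem 5).

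## 2 Background

### 2.1 Bayesian UQ

**Last-Layer Approximation.** Raha et al. (2026) show that, under a common prior, sub-network Laplace approximations underestimate an averaged predictive variance. Calvo-Ordoñez et al. (2026) enlarge the last-layer variance by projecting NTK features onto last-layer features. They obtain an exact recovery result when the rank of the NTK Gram matrix is at most the last-layer width. Our positive result needs no NTK features and applies when that rank is far larger than the width. It also comes with a converse.

**Random Matrix Theory.** Fan & Wang (2020) found the limiting spectra of both kernels. We use their fixed-point system and their decomposition of the NTK. Anisotropic deterministic equivalents for the CK are due to Louart et al. (2018), Chouard (2023), Schröder et al. (2023) and Wang et al. (2024). Baek et al. (2023) computed the predictive variance of one-layer random features, averaged over the training distribution. That finitely many random features act as an added ridge was shown by Jacot et al. (2020), and Patil & Du (2023) match estimators through such implicit ridges. To our knowledge, none of these works compares the two posterior variances at individual test points or locates a transition between them.

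### 2.2 DNNs

For an input $x_0\in\mathbb R^{d_0}$, set $x_l=\sigma(W_lx_{l-1})/\sqrt{d_l}\in\mathbb R^{d_l}$ for $1\le l\le L$, with scalar output $W_{L+1}x_L$. The training inputs are the columns of $X=X_0\in\mathbb R^{d_0\times n}$. Write $X_l$ for their features at layer $l$, and $K_l=X_l^\top X_l$. Then $K^{\rm CK}=K_L$, while $K^{\rm NTK}$ is the Gram matrix of the gradients of the output with respect to all weights.

Following Fan & Wang (2020), a matrix with columns $x_i$ is $(\epsilon,B)$-*orthonormal* if its operator norm is at most $B$, its Gram matrix is entrywise within $\epsilon$ of $I$, and $\sum_i(\|x_i\|^2-1)^2\le B^2$.

**Assumption 1.** The depth $L$ is fixed, $n/d_l\to\gamma_l\in(0,\infty)$ for $0\le l\le L$, and the weights are i.i.d. $\mathcal N(0,1)$. Moreover:

1. $\sigma$ is nonlinear, with bounded first and second derivatives. For $\xi\sim\mathcal N(0,1)$, we have $\mathbb E\sigma(\xi)=0$, $\mathbb E\sigma(\xi)^2=1$ and $b:=\mathbb E\sigma'(\xi)\ne0$.
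2. $X$ is deterministic and $(\epsilon_n,B)$-orthonormal, with $\epsilon_n=o(n^{-1/4})$.
3. The spectral law of $K_0$ converges to a law $\mu$ with at least three positive support points.

These are the network and input conditions of Wilson et al. (2026), with degenerate cases removed. The law $\mu$ has compact support and mean one. Define

$$a=\mathbb E\sigma'(\xi)^2,\qquad c=\frac{1-b^2}{b^2},\qquad q_l=b^{2(L-l)},\qquad r_+=\sum_{j=1}^L(a^j-b^{2j}).$$

The Hermite expansion of $\sigma$ gives $0<b^2<1<a$.

### 2.3 Bayesian Models

Take a Gaussian process prior with covariance $k/\lambda$, and noise variance $\tau$. Put $\zeta=\lambda\tau$. With $K$ the Gram matrix and $k_x=(k(x,x_i))_{i\le n}$, the predictive variance and the BFE are

$$V^{\lambda,\tau}(x)=\tau+\lambda^{-1}\big(k(x,x)-k_x^\top(K+\zeta I)^\dagger k_x\big),$$

$$\mathcal F^{\lambda,\tau}=\frac\lambda2Y^\top(K+\zeta I)^{-1}Y+\frac12\ln\det(K+\zeta I)-\frac n2\ln\frac{\lambda}{2\pi}.$$

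Hyperparameters do not vary with $n$. We take $\tau>0$ for the CK. For the NTK variance we also allow $\tau=0$, the case sampled by Wilson et al. (2026).

### 2.4 Sufficiency

A test law $P=P_n$ is *admissible* if appending $n$ independent draws from $P$ to $X$ gives an $(\epsilon'_n,B')$-orthonormal matrix with probability tending to one, for some $B'$ and some $\epsilon_n'=o(n^{-1/4})$. Test points are independent of the weights. Every law $\mathcal N(0,\Sigma/d_0)$ with $\operatorname{tr}\Sigma=d_0$ and $\|\Sigma\|=O(1)$ is admissible, as is any finite mixture of these.

**Definition 1 (Sufficiency).** The last layer is *sufficient* for the DNN-GLM with hyperparameters $(\lambda,\tau)$ if there are $\lambda',\tau'>0$ and non-decreasing functions $\Gamma_n$ such that, for every admissible $P$ and $x\sim P$,

$$V^{\lambda,\tau}_{\rm NTK}(x)-\Gamma_n\big(V_{\rm CK}^{\lambda',\tau'}(x)\big)\to0\quad\text{in probability}.$$

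For independent $x\sim P$ and $x'\sim Q$, the AUROC of a model is $\mathbb P(V(x')>V(x))$.

## 3 Theory

Encode the kernels by vectors $z=(z_{-1},z_0,\dots,z_L)$, namely

$$z^{\rm CK}=(\zeta,0,\dots,0,1),\qquad z^{\rm NTK}=(\zeta+r_+,q_0,\dots,q_L).$$

Given $v\in(0,\infty)^L$, define, for $1\le l\le L$,

$$\begin{gathered}
w_L=z_L,\qquad w_{l-1}=z_{l-1}+b^2v_l,\qquad \alpha=z_{-1}+(1-b^2)\textstyle\sum_lv_l,\\
g=\int\frac{\mu(dt)}{\alpha+w_0t},\qquad h_0=\int\frac{t\,\mu(dt)}{\alpha+w_0t},\\
p_l=b^2h_{l-1}+(1-b^2)g,\qquad u_l=\frac1{1+\gamma_lw_lp_l},\qquad h_l=u_lp_l.
\end{gathered}\tag{1}$$

The equations $v_l=u_lw_l$ are those of Fan & Wang (2020), on the negative real axis. They have a unique solution (Lemma 1), at which we evaluate (1). We call $\rho=\alpha/w_0$ the *effective ridge*, and write

$$\ell_\rho(x)=x^\top(XX^\top+\rho I)^{-1}x$$

for the ridge leverage score.

**Theorem 1 (Predictive Variance).** *Under Assumption 1, for either kernel, every admissible $P$, and $x\sim P$,*

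$$V^{\lambda,\tau}(x)-\frac\alpha\lambda\big(1+\ell_\rho(x)\big)\to0\quad\text{in probability}.$$

The proof is in Appendix A. The remaining theorems, all under Assumption 1, are proved in Appendix B.

### 3.1 The Transition

For $\rho>0$, consider the recursion

$$\begin{gathered}
e_0=\int\frac{t\,\mu(dt)}{t+\rho},\qquad g_0=\int\frac{\mu(dt)}{t+\rho},\\
e_l=e_{l-1}+c\,g_{l-1},\qquad g_l=\frac{g_{l-1}}{b^2(1-\gamma_le_l)}.
\end{gathered}\tag{2}$$

Call $\rho$ *attainable* if $\gamma_le_l<1$ for $1\le l\le L$, and $e_L<1$. One may read $ne_l$ as the degrees of freedom required of layer $l$, which must be fewer than its width and fewer than $n$. The attainable ridges form an interval $(\rho_{\min},\infty)$, and they are exactly the effective ridges of LL-GLMs (Lemma 5).

**Theorem 2 (Sufficiency).** *Fix $\lambda>0$ and $\tau\ge0$, and let $\rho_{\rm NTK}$ be the effective ridge of the DNN-GLM. The last layer is sufficient if and only if $\rho_{\rm NTK}>\rho_{\min}$. Further:*

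1. *Suppose $\rho_{\rm NTK}>\rho_{\min}$. Take $w_0$ from (1) for the NTK, run (2) at $\rho_{\rm NTK}$, and set*
$$\lambda'=\frac{\lambda g_0}{w_0g_L},\qquad\tau'=\frac{w_0(1-e_L)}{\lambda g_0}.\tag{3}$$
*Then $V_{\rm CK}^{\lambda',\tau'}(x)-V_{\rm NTK}^{\lambda,\tau}(x)\to0$ in probability under every admissible law.*
2. *Suppose $\rho_{\rm NTK}<\rho_{\min}$. There is a single pair of admissible Gaussian laws $P,Q$ for which the AUROC of the DNN-GLM tends to $1$, while that of the LL-GLM tends to $0$ for every $\lambda',\tau'>0$.*

Thus either the variances can be made to agree with no recalibration at all, or no monotone recalibration reconciles them. In the first case, the two AUROCs share a limit whenever $\ell_{\rho_{\rm NTK}}(x')-\ell_{\rho_{\rm NTK}}(x)$ has a limit law with no atom at zero. The second case shows disagreement and not inferiority, since reversing the shift exchanges the roles of the models.

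### 3.2 One Hidden Layer

Define the normalized effective dimension

$$\operatorname{df}(s)=\int\frac{b^2t+1-b^2}{b^2t+1-b^2+s}\,\mu(dt).$$

**Theorem 3 (Critical Width).** *Let $L=1$ and $\varphi=(1+\sqrt5)/2$. The last layer is sufficient if and only if*

$$\lim\frac{d_1}{n}>\operatorname{df}\Big(\frac{\lambda\tau+a-1}{\varphi}\Big).$$

The constant $\varphi$ is the same for every activation, input spectrum and noise level. The critical width is always below $n$. It is also at least a fixed fraction of $n$, whatever the input spectrum, since $\operatorname{df}(s)\ge(1-b^2)/(1-b^2+s)$.

For example, take $\sigma\propto\sin$, so that $b^2=1/\sinh1$ and $a=\coth1$. For isotropic Gaussian inputs with $d_0=n$ and $\tau=0$, the critical width is about $0.74\,n$.

### 3.3 Depth

**Theorem 4 (Deep Networks).** *Let $\gamma_1=\dots=\gamma_L=\gamma$ and $R=\lambda\tau+r_+$. There is a constant $\theta\in[1-b^2,1]$, depending only on $b^2$, with the following property. For every $\delta>0$ and all sufficiently large $L$, the last layer is sufficient for every $\gamma\le(\theta-\delta)R/L$, and insufficient for every $\gamma\ge(\theta+\delta)R/L$.*

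Here $n\to\infty$ is taken before $L\to\infty$. As $R\sim a^{L+1}/(a-1)$, the critical width is

$$(1+o(1))\,\frac{(a-1)L}{\theta\,a^{L+1}}\,n.$$

A deeper network has more layers for the LL-GLM to ignore, yet it needs less width. The reason is that the ignored layers mostly contribute a multiple of the identity to the NTK, which a noise term can imitate.

### 3.4 Free Energy

**Theorem 5 (BFE Gap).** *Let $\tau>0$, suppose that the last layer is sufficient, and take $(\lambda',\tau')$ from (3). Let the labels $Y$ be independent of the weights, with $\|\mathbb EYY^\top\|=O(1)$. With $\psi(u)=u-1-\ln u$,*

$$\frac1n\mathbb E_Y\big[\mathcal F_{\rm CK}^{\lambda',\tau'}-\mathcal F_{\rm NTK}^{\lambda,\tau}\big]\to\sum_{l=1}^L\frac{\psi(u_l^{\rm CK})-\psi(u_l^{\rm NTK})}{2\gamma_l}$$

*in probability. Every summand is strictly positive.*

The two criteria therefore answer different questions. Models with the same limiting variances can differ by order $n$ in free energy.

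## 4 Practical Consideration

Evaluating (1)–(3) requires only the widths, two moments of $\sigma'$, and the spectrum of $X^\top X$. For one hidden layer, let $u\in(0,1)$ solve

$$\gamma_1\operatorname{df}\Big(\frac{\lambda\tau+a-1}{1+u}\Big)=\frac{1-u^2}{u}.\tag{4}$$

Then (3) reduces to

$$\tau'=\tau+\frac{a-1}{\lambda},\qquad\lambda'=\lambda\,\frac{u^2+u-1}{u^2+u}.\tag{5}$$

The LL-GLM thus counts a constant part of the full model's epistemic variance as noise. It also needs more than twice the prior variance, by a factor that diverges at the critical width.

## 5 Conclusion

For random networks of proportional width, a finite recursion decides whether the last layer is sufficient. When it is, two retuned hyperparameters recover the predictive variance of the full linearization. When it is not, the two models order some test points in opposite ways.

**Limitations & Future Work.** Like the theory of Wilson et al. (2026), ours concerns networks at initialization and inputs of nearly unit norm. We report no experiments and do not compare posterior means. Variance differences that vanish with $n$ are not resolved. The negative result concerns LL-GLMs with a fixed isotropic prior, and not arbitrary statistics of the last-layer features. Whether a similar transition survives feature learning remains open.

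## A Limiting Predictive Variance

A predictive variance is a Schur complement of the Gram matrix of training and test points together. The available approximations of that matrix hold in Frobenius norm, which is too weak to control one test point directly. We therefore append a batch of test points, large enough to absorb the error and small enough to leave (1) unchanged, and then use exchangeability.

Below, $C$ denotes constants independent of $n$. Enlarging $\epsilon=\epsilon_n$ if necessary, we take $n^{-1/3}\le\epsilon=o(n^{-1/4})$.

### A.1 The Fixed Point

**Lemma 1.** *If $z\ge0$ and $z_{-1},z_L>0$, the equations $v_l=u_lw_l$ have a unique positive solution. It is non-decreasing and homogeneous of degree one in $z$, and hence locally Lipschitz in $z_{-1}$.*

*Proof.* Let $T_l(v;z)=u_lw_l\le w_l$. Set $c_L=z_L$ and $c_{l-1}=z_{l-1}+b^2c_l$. Then $T$ maps $\prod_l[0,c_l]$ continuously into itself, so it has a fixed point. Its coordinates are positive, by downward induction from $l=L$.

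We have $h_l=(1/p_l+\gamma_lw_l)^{-1}$ and $T_l=(1/w_l+\gamma_lp_l)^{-1}$. So raising $v$ or $z$ lowers every $p_l$ and raises $T$, strictly if $z_{-1}$ is raised. Also $T(tv;tz)=tT(v;z)$.

Let $v,v'$ be solutions for $z\le z'$, and suppose $t=\max_lv_l/v_l'>1$. Then $v\le T(tv';z')<T(tv';tz')=tv'$ in every coordinate, a contradiction. This proves monotonicity and uniqueness. Homogeneity follows from that of $T$. ∎

### A.2 Linearization of the Gram Matrices

The next estimates are essentially those of Fan & Wang (2020). We include a proof because we need the rates. Put $\Phi_l=\mathbb E[K_l\mid X_{l-1}]$ and $\tilde\Phi_l=b^2K_{l-1}+(1-b^2)I$.

**Lemma 2.** *Let $X_0$ be $(\epsilon,B)$-orthonormal with $N\in[n,2n]$ columns. For each $\delta>0$ there is a $C$ such that, for large $n$ and with probability at least $1-\delta$, every $X_l$ is $(C\epsilon,C)$-orthonormal, the rows of $\sqrt{d_l}X_l$ have conditional mean of norm at most $C$, and*

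$$\|\Phi_l-\tilde\Phi_l\|_F\le Cn\epsilon^2,\qquad\Big\|K^{\rm NTK}-r_+I-\sum_{l=0}^Lq_lK_l\Big\|_F\le Cn\epsilon^2.$$

*Proof.* Condition on a $(C\epsilon,C)$-orthonormal $X_{l-1}$, and write $K=K_{l-1}$. The rows of $\sqrt{d_l}X_l$ are independent copies of $y=\sigma(Z)$, where $Z\sim\mathcal N(0,K)$. The bounds on the derivatives of $\sigma$ give

$$|\mathbb Ey_i|+|\mathbb Ey_i^2-1|+|\mathbb E\sigma'(Z_i)-b|\le C|K_{ii}-1|.$$

In particular, $\|\mathbb Ey\|\le C$. For $i\ne j$, the Hermite expansion gives

$$\mathbb Ey_iy_j=\mathbb Ey_i\,\mathbb Ey_j+K_{ij}\,\mathbb E\sigma'(Z_i)\,\mathbb E\sigma'(Z_j)+O(\epsilon^2)=b^2K_{ij}+O(\epsilon^2).$$

This proves the first Frobenius bound.

By Gaussian concentration, $y$ is a sub-Gaussian vector with bounded constant, so a net argument gives $\|X_l\|\le C$ with high probability. Bernstein's inequality and a union bound place all entries of $K_l$ within $\epsilon$ of those of $\Phi_l$. Finally, $\sum_i((K_l)_{ii}-1)^2$ has conditional mean at most $C$, so Markov's inequality completes the induction over layers.

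For the NTK, let $D_{l,i}=\operatorname{diag}\sigma'(W_lx_{l-1,i})$. Set $s_{L+1,i}=1$ and $s_{l,i}=D_{l,i}W_{l+1}^\top s_{l+1,i}/\sqrt{d_l}$. By the chain rule,

$$K^{\rm NTK}_{ij}=(K_L)_{ij}+\sum_{l=1}^L(s_{l,i}^\top s_{l,j})(K_{l-1})_{ij}.$$

We claim that for each $i,j,l$, outside an event of probability $O(n^{-10})$,

$$s_{l,i}^\top s_{l,j}=\frac{\operatorname{tr}D_{l,i}D_{l,j}}{d_l}\,s_{l+1,i}^\top s_{l+1,j}+O(\epsilon).\tag{6}$$

All weight matrices have norm $O(\sqrt n)$ outside an exponentially small event, and then $\|s_{l,i}\|\le C$. For $l=L$, (6) is Bernstein's inequality in $W_{L+1}$.

For $l<L$, let $\Pi$ project onto the span of $x_{l,i}$ and $x_{l,j}$. Let $W'$ be an independent copy of $W=W_{l+1}$, and put $\tilde W=W'\Pi+W(I-\Pi)$. This matrix is standard Gaussian, and is independent of $W\Pi$ and the other layers. It is therefore independent of $(D_{l,i},D_{l,j},s_{l+1,i},s_{l+1,j})$, and Bernstein's inequality gives (6) with $\tilde W$ in place of $W$.

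The replacement changes $s_{l,i}$ by $D_{l,i}\Pi(W-W')^\top s_{l+1,i}/\sqrt{d_l}$. This vector equals $MW_{L+1}^\top$, where $M$ is independent of $W_{L+1}$, has rank at most two, and has norm $O(n^{-1/2})$. Its length is thus $O(n^{-1/2}\log n)=O(\epsilon)$ with the required probability, which proves (6).

By Hoeffding's inequality, with high probability $d_l^{-1}\operatorname{tr}D_{l,i}D_{l,j}$ equals $b^2+O(\epsilon)$ for all $i\ne j$, and $a+O(\epsilon)$ for all $i=j$. Iterating (6), the NTK error matrix has off-diagonal entries $O(\epsilon^2)$ and diagonal entries $O(\epsilon)$. ∎

### A.3 Resolvents

The following is a form of the leave-one-out argument of Louart et al. (2018).

**Lemma 3.** *Let $y\in\mathbb R^N$ be a $C_0$-Lipschitz function of a standard Gaussian vector, with $\|\mathbb Ey\|\le C_0$. Put $\Phi=\mathbb Eyy^\top$ and $K=d^{-1}\sum_{k=1}^dy_ky_k^\top$ for independent copies $y_k$. Suppose that $N\le C_0d$, $0<w\le C_0$, and $H\succeq I/C_0$ is deterministic. Define*

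$$\Psi(v)=\frac vw+\frac vd\operatorname{tr}\Phi(H+v\Phi)^{-1}.$$

*Then for every $v\ge0$ and every unit vector $\chi$,*

$$\mathbb E\big|\chi^\top[(H+wK)^{-1}-(H+v\Phi)^{-1}]\chi\big|\le C\big(d^{-1/2}+|\Psi(v)-1|\big).$$

*Proof.* Gaussian concentration gives $\|\Phi\|\le C$ and $\mathbb E(\chi^\top y)^4\le C$. Let $G=(H+wK)^{-1}$, let $G_1$ be the same matrix with the term $y_1$ removed, and put $U=y_1^\top G_1y_1/d$. The Sherman–Morrison formula reads

$$G=G_1-\frac wd\,\frac{G_1y_1y_1^\top G_1}{1+wU},\qquad Gy_1=\frac{G_1y_1}{1+wU}.$$

Hence $\|\chi^\top(G-G_1)\chi'\|_{L^2}\le C/d$ for unit $\chi,\chi'$. Also $|\operatorname{tr}\Phi(G-G_1)|\le C$, since $G-G_1$ has rank one and bounded norm. By the Efron–Stein inequality, $\chi^\top G\chi$ and $d^{-1}\operatorname{tr}\Phi G$ have variance $O(1/d)$.

Given $G_1$, the variable $U$ has mean $d^{-1}\operatorname{tr}\Phi G_1$, and variance $O(1/d)$ by the Gaussian Poincaré inequality. Thus $\operatorname{Var}U=O(1/d)$.

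Set $\bar v=w/(1+w\mathbb EU)$ and $\bar G=(H+\bar v\Phi)^{-1}$. By symmetry and Cauchy–Schwarz,

$$\mathbb E\,\chi^\top G\,wK\,\bar G\chi=\mathbb E\,\frac{w(\chi^\top G_1y_1)(y_1^\top\bar G\chi)}{1+wU}=\bar v\,\mathbb E\,\chi^\top G\Phi\bar G\chi+O(d^{-1/2}).$$

Since $G-\bar G=G(\bar v\Phi-wK)\bar G$, the variance bound now gives $\mathbb E|\chi^\top(G-\bar G)\chi|\le Cd^{-1/2}$.

Summing over the eigenvectors of $\Phi$ yields $\mathbb EU=d^{-1}\operatorname{tr}\Phi\bar G+O(d^{-1/2})$, so $\Psi(\bar v)=1+O(d^{-1/2})$. The lemma follows because $\Psi'\ge1/w$ and $(H+v\Phi)^{-1}$ is Lipschitz in $v$. ∎

With the solution of (1), define for $0\le l\le L$

$$H_l=\Big(z_{-1}+(1-b^2)\sum_{k>l}v_k\Big)I+\sum_{0\le k<l}z_kK_k,\qquad A_l=H_l+w_lK_l.$$

Then $A_L=z_{-1}I+\sum_{l=0}^Lz_lK_l$, $A_0=\alpha I+w_0K_0$, and $A_{l-1}=H_l+v_l\tilde\Phi_l$.

**Lemma 4.** *Let $X_0$ be $(\epsilon,B)$-orthonormal and consist of $X$ and $o(n)$ further columns. For any deterministic orthonormal $\chi_1,\dots,\chi_m$ with $n^2\epsilon^4=o(m)$,*

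$$\frac1m\sum_{j=1}^m\big|\chi_j^\top(A_L^{-1}-A_0^{-1})\chi_j\big|\to0\quad\text{in probability}.$$

*Proof.* We show by induction that $n^{-1}\operatorname{tr}A_l^{-1}\to g$ and $n^{-1}\operatorname{tr}K_lA_l^{-1}\to h_l$ in probability. For $l=0$ this is the definition of $g$ and $h_0$.

Assume it for $l-1$, so that $n^{-1}\operatorname{tr}\tilde\Phi_lA_{l-1}^{-1}\to p_l$. By Lemma 2,

$$\|(H_l+v_l\Phi_l)^{-1}-A_{l-1}^{-1}\|_F=O_P(n\epsilon^2)=o_P(\sqrt m).$$

Apply Lemma 3 conditionally on the first $l-1$ layers, with $H=H_l$ and $w=w_l$. We have $\Psi(v_l)\to v_l/w_l+\gamma_lv_lp_l=1$. Since $\sum_j|\chi_j^\top M\chi_j|\le\sqrt m\|M\|_F$ for every $M$, it follows that

$$\frac1m\sum_j\big|\chi_j^\top(A_l^{-1}-A_{l-1}^{-1})\chi_j\big|\to0.\tag{7}$$

The argument permits the $\chi_j$ to depend on the first $l-1$ layers. Taking a full eigenbasis of $H_l$ gives $n^{-1}\operatorname{tr}A_l^{-1}\to g$, and

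$$w_l\operatorname{tr}K_lA_l^{-1}=\operatorname{tr}(I-H_lA_l^{-1})=v_l\operatorname{tr}\tilde\Phi_lA_{l-1}^{-1}+o_P(n).$$

As $v_lp_l=w_lh_l$, the induction closes. Summing (7) over $l$ proves the lemma. ∎

### A.4 Proof of Theorem 1

Take $\epsilon$ large enough to cover the admissibility of $P$. Append $m=\lceil n^{3/2}\epsilon^2\rceil$ independent test points $x_1^*,\dots,x_m^*$ to $X$. Then $m=o(n)$ and $n^2\epsilon^4=o(m)$.

For a positive semidefinite matrix $A$ on these $n+m$ points, let $S(A)$ be the Schur complement of its training block $A_{XX}$. Subscripts $1$ and $j$ below refer to test points. We have

$$S(K+\zeta I)_{jj}=\lambda V^{\lambda,\tau}(x_j^*),\qquad S(A_0)_{jj}=\alpha\big(1+\ell_\rho(x_j^*)\big).$$

The second identity uses $I-X(X^\top X+\rho I)^{-1}X^\top=\rho(XX^\top+\rho I)^{-1}$.

*Step 1: the other test points are negligible.* Let $A\in\{A_0,A_L\}$ and $S=S(A)$. Then $S\succeq z_{-1}I$, and $S^{-1}$ is the test block of $A^{-1}$. Therefore

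$$0\le S_{11}-\frac1{(A^{-1})_{11}}\le\frac1{z_{-1}}\sum_{j=2}^mS_{1j}^2.$$

The entry $S_{1j}$ is unchanged when further test points are appended. With $n$ test points, Lemma 2 bounds the operator norm and gives $\sum_{j=2}^nS_{1j}^2=O_P(1)$. The summands are exchangeable, so the right side above is $O_P(m/n)=o_P(1)$.

*Step 2: from $A_L$ to $A_0$.* Apply Lemma 4, conditionally on the test points, to their coordinate vectors. Both inverses are bounded, so exchangeability gives $\mathbb E|(A_L^{-1})_{11}-(A_0^{-1})_{11}|\to0$. With high probability, $(A_0^{-1})_{11}\ge1/(A_0)_{11}$ is bounded below. By Step 1, $S(A_L)_{11}-S(A_0)_{11}\to0$. This proves the theorem for the CK.

*Step 3: the NTK.* Write $A=A_L$ and $A'=K^{\rm NTK}+\zeta I=A+E$, where $\|E\|_F^2=o_P(m)$ by Lemma 2. Let

$$J=\begin{pmatrix}-A_{XX}^{-1}A_{X*}\\ I_m\end{pmatrix},$$

where $A_{X*}$ is the training–test block. Then $\|J\|=O_P(1)$, $J^\top AJ=S(A)$, and the training rows of $AJ$ vanish. Let $F$ consist of the training rows of $EJ$. Adding training directions to the test coordinate vectors does not change a Schur complement, so

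$$S(A')=J^\top A'J-F^\top(A'_{XX})^\dagger F=S(A)+J^\top EJ-F^\top(A'_{XX})^\dagger F.$$

The nuclear norm of $J^\top EJ$ is at most $\sqrt m\|J\|^2\|E\|_F=o_P(m)$.

Split $F^\top(A'_{XX})^\dagger F$ as $M_1+M_2$, using the eigenvalues of $A'_{XX}$ that are at least $r_+/2$ and below $r_+/2$ respectively. Then $\operatorname{tr}M_1\le2\|F\|_F^2/r_+=o_P(m)$.

Since $A_{XX}\succeq r_+I$, the Hoffman–Wielandt inequality gives $\operatorname{rank}M_2\le4\|E\|_F^2/r_+^2=o_P(m)$. Also $0\preceq M_2\preceq J^\top A'J$, because $S(A')\succeq0$. Hence

$$\operatorname{tr}M_2\le(\operatorname{rank}M_2)^{1/2}\,\|J^\top A'J\|_F=o_P(m).$$

Thus $m^{-1}\sum_j|S(A')_{jj}-S(A)_{jj}|\to0$ in probability. By exchangeability the same holds for the term $j=1$, and Step 2 finishes the proof. ∎

## B Sufficiency

### B.1 Attainable Ridges

For any solution of (1), put $\bar e_l=w_lh_l$, $\bar g_l=w_lg$ and $\eta_l=b^2v_l/w_{l-1}$. Then $(\bar e_0,\bar g_0)=(e_0,g_0)$ at $\rho=\alpha/w_0$. From $\bar e_l=v_lp_l$ and $w_l=v_l/u_l$ we obtain

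$$u_l=1-\gamma_l\bar e_l,\qquad\bar e_l=\eta_l(\bar e_{l-1}+c\,\bar g_{l-1}),\qquad\bar g_l=\frac{\eta_l\,\bar g_{l-1}}{b^2(1-\gamma_l\bar e_l)}.\tag{8}$$

For the CK we have $\eta_l=1$, and for the NTK $\eta_l<1$.

**Lemma 5.** *The attainable ridges form an interval $(\rho_{\min},\infty)$. A ridge is attainable if and only if it is the effective ridge of the CK for some $\zeta'>0$. In that case $\zeta'=(1-e_L)/g_L$, and the CK solution has $\alpha'=\rho g_0/g_L$.*

*Proof.* Both $e_0$ and $g_0$ decrease continuously to zero as $\rho$ grows, and each step of (2) is continuous and increasing in its arguments. This gives the first claim.

For a CK solution, (8) coincides with (2), and $u_l>0$ gives $\gamma_le_l<1$. Since $g=g_L$,

$$1=\alpha g+w_0h_0=\zeta'g_L+c\sum_{l<L}g_l+e_0=\zeta'g_L+e_L.\tag{9}$$

So $e_L<1$, and the ridge is attainable.

Conversely, given an attainable $\rho$, set $w_l=g_l/g_L$, $v_l=w_{l-1}/b^2$ and $\alpha=\rho w_0$. Then $g=g_L$. Induction on $l$ in (1) gives $v_lp_l=e_l$, $u_l=1-\gamma_le_l=v_l/w_l$ and $w_lh_l=e_l$. The identity (9) shows that the remaining equation, for $\alpha$, holds with $\zeta'=(1-e_L)/g_L>0$. ∎

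### B.2 Proof of Theorem 2

Suppose that $\rho_{\rm NTK}$ is attainable. The choice (3) has $\lambda'\tau'=(1-e_L)/g_L$. By Lemma 5, the two models have the same effective ridge, and $\alpha'/\lambda'=\rho_{\rm NTK} w_0/\lambda=\alpha/\lambda$. Theorem 1 gives part 1, and hence sufficiency.

Now suppose $\rho_{\rm NTK}\le\rho_{\min}$. Any LL-GLM has $\rho_{\rm CK}>\rho_{\min}$, so we may choose $\rho_0\in(\rho_{\rm NTK},\rho_{\rm CK})$. If $\rho_{\rm NTK}<\rho_{\min}$, the choice $\rho_0=\rho_{\min}$ serves for all LL-GLMs at once.

Let $\nu$ be the limiting spectral law of $XX^\top$, which has at least three support points. Put $\nu'(dt)=\nu(dt)/(t+\rho_0)$, and let $f$ be the monic quadratic orthogonal to $1$ and $t$ in $L^2(\nu')$. Then $\int f\,d\nu=0$.

The zeros of $f$ lie in $[0,\infty)$, so $f(-\rho)>0$ for $\rho>0$. Since $(f(t)-f(-\rho))/(t+\rho)$ is linear in $t$, orthogonality gives

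$$\int\frac{f\,d\nu}{t+\rho}=(\rho_0-\rho)\int\frac{f\,d\nu'}{t+\rho}=\frac{\rho_0-\rho}{f(-\rho)}\int\frac{f^2\,d\nu'}{t+\rho}.\tag{10}$$

This has the sign of $\rho_0-\rho$.

Take $P=\mathcal N(0,I/d_0)$ and $Q=\mathcal N(0,\Sigma/d_0)$, where

$$\Sigma=I+\eta\big(f(XX^\top)-d_0^{-1}\operatorname{tr}f(XX^\top)\,I\big)$$

and $\eta>0$ is a constant small enough that $\Sigma\succ0$. Both laws are admissible. By concentration of Gaussian quadratic forms, $\ell_\rho(x')-\ell_\rho(x)$ converges in probability to $\eta$ times (10).

By Theorem 1, $V(x')-V(x)$ tends to a positive constant for the DNN-GLM and to a negative constant for the LL-GLM. This proves part 2, and excludes every non-decreasing $\Gamma_n$. ∎

**Remark (Shifts independent of the sample).** Suppose the training inputs are drawn from $P=\mathcal N(0,\Sigma_0/d_0)$, where $\Sigma_0$ is bounded, has trace $d_0$, and has a limiting spectral law $\nu_0$ with at least three positive support points. Lemma 3 replaces $(XX^\top+\rho I)^{-1}$ by $v^{-1}(\Sigma_0+\tilde\rho I)^{-1}$, where

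$$v=\gamma_0-\int\frac{t\,\nu_0(dt)}{t+\tilde\rho}>0,\qquad\rho=v\tilde\rho.$$

The map $\rho\mapsto\tilde\rho$ is strictly increasing. Apply (10) to $\nu(dt)=t\,\nu_0(dt)$ and $\tilde\rho_0$. Part 2 then holds with $P$ the training law, and with the covariance of $Q$ proportional to $\Sigma_0(I+\eta f(\Sigma_0))$.

### B.3 Proof of Theorem 3

For the NTK with $L=1$, write $u=u_1=v_1$ and $s=(\zeta+a-1)/(1+u)>0$. Then $w_0=b^2(1+u)$, and

$$\alpha+w_0t=(1+u)(b^2t+1-b^2+s).$$

Thus $p_1=\operatorname{df}(s)/(1+u)$, and the equation $1/u=1+\gamma_1p_1$ becomes (4).

Further, $\rho_{\rm NTK}=c+s/b^2$, so (2) gives $e_1=\operatorname{df}(s)<1$. By (4), this ridge is attainable exactly when $(1-u^2)/u<1$, that is, when $u>1/\varphi$.

The left side of (4) increases in $u$, and the right side decreases. So the root exceeds $1/\varphi$ exactly when the left side is less than $1$ at $u=1/\varphi$. As $1+1/\varphi=\varphi$, this is the stated condition.

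Substituting $1-e_1=sg_0/b^2$ and $1-\gamma_1e_1=(u^2+u-1)/u$ into (3) gives (5). ∎

### B.4 Proof of Theorem 4

The pair $(E_l,G_l)=\gamma(e_l,g_l)$ follows the recursion

$$E_l=E_{l-1}+cG_{l-1},\qquad G_l=\frac{G_{l-1}}{b^2(1-E_l)}.\tag{11}$$

Say that a starting point *survives* $L$ steps if $E_1,\dots,E_L<1$. Lowering the starting point preserves survival. Let $t_L$ be the supremum of those $t$ for which $(t,t)$ survives $L$ steps.

*The constant.* We have $t_1=b^2$. One step takes $(t,t)$ to a point that dominates $(t/b^2,t/b^2)$, so $t_L\le b^2t_{L-1}$. Hence $t_L/b^{2L}$ decreases to a limit $\theta\le1$.

Along an orbit from $(t,t)$, induction gives $E_l\le G_{l-1}/b^2$, and $G_{l-1}/b^2\le G_l$ while the orbit survives. Therefore $Z_l=b^{2l}G_l$ satisfies

$$\frac1{Z_l}=\frac{1-E_l}{Z_{l-1}}\ge\frac1{Z_{l-1}}-b^{-2l}.$$

Since $\sum_{l=1}^Lb^{-2l}<b^{-2L}/(1-b^2)$, these quantities stay positive when $t\le(1-b^2)b^{2L}$. So $\theta\ge1-b^2$.

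*The starting point.* For the NTK, put $\omega_l=w_l/q_l$. Then $\omega_L=1$ and $\omega_{l-1}=1+u_l\omega_l$, so

$$1\le\omega_l\le L+1,\qquad\omega_0=\sum_{k=0}^Lu_1\cdots u_k,\qquad R\le\alpha\le R+L+1.$$

As $R$ grows exponentially in $L$, we get $\alpha\sim R$ and $\rho_{\rm NTK}=\alpha/(b^{2L}\omega_0)\to\infty$. Because $\mu$ has compact support and mean one, $e_0\sim g_0\sim1/\rho_{\rm NTK}$. Uniformly in $\gamma$, then,

$$E_0,\,G_0=(1+o(1))\,b^{2L}\,\frac{\gamma\omega_0}{R}.\tag{12}$$

*Wide networks.* If $\gamma\le(\theta-\delta)R/L$, the point (12) survives, since $\omega_0\le L+1$. It remains to check that $e_L<1$. For $\gamma\ge1$ this follows from $E_L<1$. For $\gamma<1$, the sequence $(e_l,g_l)$ is dominated by the orbit of (11) from $(e_0,g_0)=o(b^{2L})$, which survives. So $\rho_{\rm NTK}$ is attainable.

*Narrow networks.* If $\gamma>2R$, then $\gamma\omega_0/R>2$, and (12) does not survive.

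Suppose instead that $(\theta+\delta)R/L\le\gamma\le2R$. Since $g,h_0\le1/R$ and $h_l\le p_l$, every $p_l$ is at most $1/R$. Thus

$$1-u_l\le\gamma w_lp_l\le2(L+1)q_l.$$

The sum of these bounds over $l\le L-\sqrt L$ is $o(1)$, so $\omega_0\ge(1-o(1))L$. Hence $\gamma\omega_0/R\ge\theta+\delta-o(1)$, and again (12) does not survive. Theorem 2 completes the proof. ∎

### B.5 Proof of Theorem 5

Apply Lemma 4, with no test points, to an eigenbasis of $\mathbb EYY^\top$. Together with Lemma 2, this gives for either kernel

$$\frac\lambda n\,\mathbb E_YY^\top(K+\zeta I)^{-1}Y=\frac1n\,\mathbb E_YY^\top(A_0/\lambda)^{-1}Y+o_P(1).$$

The matched models share the matrix $A_0/\lambda=(\alpha/\lambda)(I+K_0/\rho)$, so their data-fit terms cancel.

For the log-determinant, we have

$$\frac1n\ln\det(K+\zeta I)\to D(\zeta):=\int\ln(\alpha+w_0t)\,\mu(dt)+\sum_{l=1}^L\frac{\psi(u_l)}{\gamma_l}.\tag{13}$$

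Up to notation and normalization, this is the formula of Wilson et al. (2026), and it can be checked directly. By Lemma 1, $D$ is locally Lipschitz. From $u_l=v_l/w_l=1-\gamma_lv_lp_l$ we get $d\psi(u_l)/\gamma_l=h_l\,dw_l-p_l\,dv_l$. Using $dw_{l-1}=b^2dv_l$ and $dw_L=0$,

$$dD=g\,d\zeta+\sum_l\big[(1-b^2)g+b^2h_{l-1}-p_l\big]dv_l=g\,d\zeta.$$

The left side of (13) has derivative $n^{-1}\operatorname{tr}(K+\zeta I)^{-1}$, which is at most $1/\zeta$ and tends to $g$ by Lemmas 2 and 4. For large $\zeta$, the left side differs from $\ln\zeta$ by at most $\operatorname{tr}K/(n\zeta)=O_P(1/\zeta)$, and $D(\zeta)-\ln\zeta\to0$. Integrating proves (13).

After $\ln\lambda$ is subtracted, the integral in (13) is the same for the matched models. This leaves the stated limit.

Finally, both models follow (8) from the same starting point, with $\eta_l=1$ for the CK and $\eta_l<1$ for the NTK. By induction, $\bar e_l$ and $\bar g_l$ are strictly smaller for the NTK for every $l\ge1$. Hence $u_l^{\rm CK}<u_l^{\rm NTK}<1$. As $\psi$ is strictly decreasing on $(0,1)$, every summand is positive. ∎
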